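# PRINCIPAL COUNTERFACTUAL FAIRNESS WITH MANY GROUPS: HOW FAR APART ARE THE AVERAGE AND INDIVIDUAL TESTS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision should arguably ignore a protected attribute whenever that attribute makes no difference to the outcome of interest. Li et al. (2025) formalize this on average, as *principal counterfactual equalized odds* (PCEO), and for each individual, as *principal counterfactual fairness* (PCF). One can test whether the data are compatible with each notion, and for two groups the tests coincide. This paper asks how far they separate with many groups. We assume finite variables and ignorability, and we allow post-processing to use the outcome. If a $[0,1]$-valued loss can be reduced to $\epsilon$ while passing the PCEO test, then it can be reduced to $\epsilon+3(\epsilon/e)^{1/3}$ while passing the PCF test. The cube root is optimal, even when decisions are binary and the loss counts changed decisions. For a fixed number of outcome values and unrestricted decisions, the optimal exponent is $1/2$. Finally, an algorithm satisfying PCEO exactly can be made to pass the PCF test by changing at most a fraction $1/e$ of its decisions. With multi-valued decisions, a fraction arbitrarily close to $1/4$ can be necessary.

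## 1 INTRODUCTION

Decisions in admissions, lending and hiring are often audited across many protected groups at once. Counterfactual fairness (Kusner et al., 2017) forbids the protected attribute from affecting anyone's decision. Li et al. (2025) use principal stratification (Frangakis and Rubin, 2002) to confine this demand to people whose outcome the attribute does not affect. Their two strongest notions are PCEO, which equalizes decision rates among such people, and PCF, which equalizes each person's decisions. For binary variables they give necessary inequalities for PCEO, a linear program for testing PCF, and a post-processing method that changes few decisions.

With two groups, a complete test of PCEO is also a complete test of PCF. Both notions are defined for any number of groups, so one may hope that extending the inequalities for PCEO would keep the two tests close. We therefore study the strongest possible test of PCEO, and ask what it costs to go from passing it to passing the test of PCF.

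The closest earlier work falls into two branches. The first concerns a binary attribute. Bhadane et al. (2025) show that several causal fairness notions for binary decisions have the same testable implications, namely the instrumental inequality of Pearl (1995). Kwon and Roth (2024) bound individual and average effects among units whose mediator is unaffected. The second branch concerns multi-valued instruments (Bonet, 2001; Song et al., 2024; Boushehrian et al., 2026). It applies to PCF, which is an exclusion restriction with the attribute as instrument and the outcome as treatment. In particular, Song et al. (2024) prove that individual exclusion and two stochastic versions of it allow the same observed distributions. PCEO is a different stochastic version, imposed on one pair of groups at a time. We know of no earlier quantitative comparison between it and PCF.

Table 1: Worst-case cost of passing the PCF test. Here $\epsilon$ is the least loss that passes the PCEO test, and $c>0$ is an absolute constant. The lower bounds in the middle rows hold along a sequence $\epsilon\to0$.

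| Setting | Cost | Upper bound | Lower bound |
| --- | --- | --- | --- |
| Two groups | loss | $\epsilon$ | $\epsilon$ |
| At most $m$ outcome values, $m\ge2$ | loss | $\sqrt{m\epsilon}$ | $\sqrt{\epsilon}/2$ |
| Any number of outcome values | loss | $\epsilon+3(\epsilon/e)^{1/3}$ | $c\,\epsilon^{1/3}$ |
| PCEO holds exactly | changed decisions | $1/e$ | $1/4-o(1)$ |

Our contributions, summarized in Table 1, hold at the population level, for finite variables and for post-processing that may use the outcome.

- We derive a quadratic inequality that PCEO implies for any number of groups.
- We give a post-processing approach with a cube-root guarantee that does not depend on the numbers of groups, outcomes or decisions.
- We prove a matching lower bound. There are binary decision rules that pass the PCEO test after a fraction $\epsilon$ of changes, but need $\Omega(\epsilon^{1/3})$ to pass the PCF test.
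- We show that, with multi-valued decisions, even exact PCEO can leave a constant fraction of decisions to be changed.

## 2 PRELIMINARIES

The protected attribute $A$, outcome $Y$ and decision $D$ take values in finite sets $\mathcal A$, $\mathcal Y$ and $\mathcal D$. We call the values of $A$ *groups*, and write $k=|\mathcal A|$ and $m=|\mathcal Y|$. We work within one stratum of the covariates and suppress it. Our upper bounds on cost are concave, so they survive averaging over strata.

A *model* is a joint distribution of the potential decisions and outcomes $(D(a),Y(a))_{a\in\mathcal A}$. We observe $(A,D(A),Y(A))$.

**Assumption 1** (Ignorability). *$A$ is independent of $(D(a),Y(a))_{a\in\mathcal A}$.*

Thus $p_a(d,y)=\mathbb P(D=d,Y=y\mid A=a)$ is the distribution of $(D(a),Y(a))$. Write $\pi_a=\mathbb P(A=a)$, $\mu_y=\mathbb P(Y=y)$ and $\bar p=\sum_a\pi_ap_a$. We discard groups and outcomes of probability zero, and read $0/0$ as $0$.

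**Definition 1** (PCEO (Li et al., 2025)). *A model satisfies PCEO if, for all $a,b,d,y$,*

$$\mathbb P(D(a)=d,\;Y(a)=Y(b)=y)=\mathbb P(D(b)=d,\;Y(a)=Y(b)=y).$$

The original definition has binary decisions. For larger $\mathcal D$ we impose it on every decision value.

**Definition 2** (PCF (Li et al., 2025)). *A model satisfies PCF if, for all $a,b$, almost surely $Y(a)=Y(b)$ implies $D(a)=D(b)$.*

Equivalently, there is a random function $f:\mathcal Y\to\mathcal D$, which we call a *rule*, such that

$$D(a)=f(Y(a))\quad\text{for all }a.\tag{1}$$

An observed distribution *passes the test* of a notion if some model satisfying the notion has marginals $(p_a)$. No valid test can have power beyond its level against such a distribution. For binary variables, the PCF test is the linear feasibility problem of Li et al. (2025).

PCF implies PCEO. For two groups the tests coincide: given a PCEO model, reset $D(1)$ to $D(0)$ on the event $Y(0)=Y(1)$. This enforces PCF and, by Definition 1, preserves $p_1$.

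A *post-processor* draws a new decision $D'$ from a distribution depending on $(A,D,Y)$. It can produce any observed distribution with the given distribution of $(A,Y)$.

**Definition 3** (Cost of passing). *For a loss $\ell:\mathcal A\times\mathcal D\times\mathcal Y\to[0,1]$, let $L_{\rm EO}$ and $L_{\rm PCF}$ be the minimum of $\mathbb E\,\ell(A,D',Y)$ over post-processors whose output passes the PCEO test and the PCF test, respectively. Let $\Delta_{\rm EO}$ and $\Delta_{\rm PCF}$ be the corresponding minima of $\mathbb P(D'\ne D)$.*

If $D=h(A,Y)$, as with group-specific cutoffs on a score, then $\Delta$ is the special case of $L$ with $\ell(a,d,y)=\mathbb I(d\ne h(a,y))$. The post-processors of Li et al. (2025) do not use $Y$. Our lower bounds on $\Delta_{\rm PCF}$ apply to them, but our upper bounds need the larger class.

## 3 BOUNDS FROM PRINCIPAL COUNTERFACTUAL EQUALIZED ODDS

Each individual divides the groups into classes according to the value of $Y(a)$. For a loss $\ell$, define

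$$\Lambda_y(d)=\sum_{b:\,Y(b)=y}\pi_b\,\ell(b,d,y),\qquad q(d,y)=\sum_b\pi_b\,\ell(b,d,y)\,p_b(d,y).$$

The random variable $\Lambda_y(d)$ is the loss from giving decision $d$ to the whole class of $y$. The number $q(d,y)$ is the loss actually incurred at $(d,y)$. PCEO relates the two.

**Lemma 1.** *In a PCEO model, for all $a,d,y$,*

$$\mathbb E\big[\Lambda_y(d)\,\mathbb I(D(a)=d,\,Y(a)=y)\big]\le q(d,y).$$

Taking $\ell\equiv1$ leads to a necessary condition on the observed distribution.

**Theorem 1.** *Under Assumption 1, PCEO implies that, for every $y$,*

$$\sum_d\frac{\sum_a\pi_a\,p_a(d,y)^2}{\bar p(d,y)}\le1.$$

For comparison, (1) implies Pearl's inequality $\sum_d\max_ap_a(d,y)\le1$. Theorem 1 replaces the maximum by a weighted average. Some weakening is unavoidable: in the PCEO model of Theorem 6 below, with a binary outcome, Pearl's sum equals $\sqrt k/2$.

## 4 PASSING THE INDIVIDUAL TEST

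### 4.1 POST-PROCESSING APPROACH

We first show that a rule drawn independently across outcomes can nearly reproduce a prescribed distribution. The proof combines a coupling argument, used for instruments by Song et al. (2024), with the estimate behind independent rounding for satisfiability (Goemans and Williamson, 1994).

**Lemma 2.** *Let $r\ge0$ satisfy $\sum_dr(d,y)\le1$ for all $y$. Form a random set $G\subseteq\mathcal D\times\mathcal Y$ by choosing, independently for each $y$, at most one pair, with $(d,y)$ chosen with probability $r(d,y)$. For every distribution $\nu$ supported on $\{r>0\}$, there is a coupling of $G$ with $Z\sim\nu$ such that*

$$\mathbb P(Z\notin G)\le\frac1e\sum_{d,y}\frac{\nu(d,y)^2}{r(d,y)}.$$

Now take a PCEO model with loss $\epsilon=\sum_y\epsilon_y$, where $\epsilon_y=\sum_dq(d,y)$. Fix $\delta,K>0$ and build a new model in three steps.

**Step 1.** For each individual, let $f^*(y)$ minimize $\Lambda_y(\cdot)$, with minimum $\Lambda_y^*$. Call $y$ *costly* for this individual if $\Lambda_y^*>\delta\mu_y$.

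**Step 2.** Let $\mathcal Y_0=\{y:K\epsilon_y\le\mu_y\}$. Set $r(d,y)=Kq(d,y)/\mu_y$ for $y\in\mathcal Y_0$, and $r(d,y)=0$ otherwise. Draw $G$ as in Lemma 2, independently of the individual. Put $f(y)=d$ if $(d,y)\in G$, and $f(y)=f^*(y)$ if $G$ has no pair with outcome $y$.

**Step 3.** Let $B_a$ be the event that $Y(a)$ is costly and lies in $\mathcal Y_0$. If $\mathbb P(B_a)>0$, let $\nu_a$ be the distribution of $(D(a),Y(a))$ given $B_a$. Generate $Z_a\sim\nu_a$ from $G$ and fresh randomness by Lemma 2. Let $Y'(a)$ be the outcome coordinate of $Z_a$ on $B_a$, and $Y(a)$ otherwise. Set $D'(a)=f(Y'(a))$.

The new model satisfies PCF by (1). Since $Z_a$ is independent of $B_a$, the variables $Y'(a)$ and $Y(a)$ have the same distribution. Hence a post-processor can produce the new observed distribution.

Step 2 samples decisions in proportion to the loss they caused. By Lemma 1, these include the decisions that the members of costly classes need.

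### 4.2 THEORETICAL ANALYSIS

**Theorem 2.** *Under Assumption 1, for every loss with values in $[0,1]$,*

$$L_{\rm PCF}\le\min\Big\{\sqrt{m\,L_{\rm EO}},\;\;L_{\rm EO}+3\,(L_{\rm EO}/e)^{1/3}\Big\}.$$

*If $D=h(A,Y)$, the same inequality holds with $\Delta$ in place of $L$.*

For decisions that are not determined by $(A,Y)$, Theorem 1 gives an additive guarantee.

**Theorem 3.** *Under Assumption 1, every algorithm satisfies $\Delta_{\rm PCF}\le\Delta_{\rm EO}+1/e$.*

## 5 WORST-CASE INVESTIGATION

We now show that both exponents in Theorem 2 are optimal, and that Theorem 3 needs an additive constant. All examples satisfy Assumption 1.

### 5.1 BINARY OUTCOMES

**Theorem 4.** *For every $n\ge1$, there is an example with a binary outcome, $2n$ groups, $n^2+2$ decision values and a $\{0,1\}$-valued loss, such that*

$$L_{\rm EO}\le\frac1{n^2+1}\qquad\text{and}\qquad L_{\rm PCF}\ge\frac1{2n}.$$

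In this example every individual violates PCF, but any given pair of groups is rarely involved. One rare type of individual, who receives reversed decisions, balances all pairs at once.

### 5.2 BINARY DECISIONS

Our main lower bound uses an algorithm that looks only at the protected attribute.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For every integer $M\ge2$, there are finite sets $\mathcal A,\mathcal Y$, a distribution of $(A,Y)$, and a binary decision $D=h(A)$, such that*

$$\Delta_{\rm EO}\le M^{-3}\qquad\text{and}\qquad\Delta_{\rm PCF}\ge c/M.$$

The construction uses points of a grid of side $M$ as outcomes, and axis-parallel lines as groups. For a typical individual, a fraction of order $1/M$ of the lines meet in pairs that demand opposite decisions. A given pair does so with probability only $O(M^{-4})$. Each line has $M$ points, so all pairs can be balanced at cost $O(M^{-3})$. Further groups make every way of avoiding these conflicts expensive.

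Together with Theorem 2, this determines the worst case up to a constant factor.

**Corollary 1** (Cube-root law). *For $0<\epsilon\le1$, the supremum of $L_{\rm PCF}$ over all finite examples with $L_{\rm EO}\le\epsilon$ is $\Theta(\epsilon^{1/3})$. The same holds for $\Delta$ over binary decisions $D=h(A,Y)$.*

### 5.3 RANDOMIZED DECISIONS

**Theorem 6.** *For all integers $m,t\ge2$, there is a PCEO model with $m$ outcomes, $k=(m-1)t^2$ equally likely groups and $k$ decision values, such that*

$$\Delta_{\rm PCF}\ge\frac1t-\frac{m}{(m-1)t^2}.$$

For a binary outcome and $16$ groups, the bound is $1/8$. For $t=2$ and $m\to\infty$, it tends to $1/4$. These algorithms satisfy PCEO exactly, so no improved test of PCEO can detect them.

## 6 CONCLUSION

The average and individual tests agree for two groups. With many groups, passing the first at loss $\epsilon$ guarantees that the second can be passed at loss $O(\epsilon^{1/3})$, and no better order is possible. The exponent becomes $1/2$ when the number of outcomes is fixed.

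There are three limitations. Passing a test shows compatibility with a fair model, and does not certify that the true model is fair. The examples in Theorem 5 are very large, and we do not know how small they can be. We also have not determined the best constant in Theorem 3, which lies between $1/4$ and $1/e$.

## A PROOFS OF THE UPPER BOUNDS

Throughout, $\theta_y=\sum_a\pi_a\mathbb I(Y(a)=y)$ denotes the weight of the class of $y$.

**Proof of Lemma 1.** The left-hand side equals

$$\sum_b\pi_b\,\ell(b,d,y)\,\mathbb P(D(a)=d,\;Y(a)=Y(b)=y).$$

By Definition 1 we may replace $D(a)$ by $D(b)$. The resulting probability is at most $p_b(d,y)$. $\square$

**Proof of Theorem 1.** For $\ell\equiv1$ we have $\Lambda_y(d)=\theta_y$ and $q=\bar p$. Let $H=\mathbb I(D(a)=d,Y(a)=y)$, and note that $\theta_y>0$ when $H=1$. We apply Cauchy–Schwarz as in de Caen (1997), and then Lemma 1:

$$p_a(d,y)^2\le\mathbb E[H\theta_y]\;\mathbb E[H/\theta_y]\le\bar p(d,y)\;\mathbb E[H/\theta_y].$$

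Divide by $\bar p(d,y)$ where it is positive, multiply by $\pi_a$, and sum over $a$ and $d$. The right-hand side becomes $\mathbb P(\theta_y>0)\le1$. $\square$

**Proof of Lemma 2.** Form a network with an edge of capacity $\nu(z)$ from the source to each pair $z$. Join $z$, with infinite capacity, to each set $g$ containing it. Join $g$ to the sink with capacity $\mathbb P(G=g)$. By the max-flow min-cut theorem, the maximum flow is

$$\min_{S\subseteq\mathcal D\times\mathcal Y}\big\{1-\nu(S)+\mathbb P(G\cap S\ne\emptyset)\big\}.$$

Extend a maximum flow to a coupling by pairing the unused masses arbitrarily. Independence across outcomes gives $\mathbb P(G\cap S=\emptyset)\le e^{-r(S)}$, so

$$\mathbb P(Z\notin G)\le\max_S\big\{\nu(S)-1+e^{-r(S)}\big\}.$$

Write $x=\nu(S)$ and $s=r(S)$. If $x=0$, the expression is nonpositive. Otherwise $s>0$, and convexity gives $e^{-s}\le1-x+xe^{-s/x}$. Since $e^{-t}\le1/(et)$ for $t>0$,

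$$x-1+e^{-s}\le xe^{-s/x}\le\frac{x^2}{es}.$$

Finally, $x^2/s\le\sum_z\nu(z)^2/r(z)$ by Cauchy–Schwarz. $\square$

**Proof of Theorem 2.** Take a PCEO model attaining $\epsilon=L_{\rm EO}$.

For the first bound, replace $\Lambda_y(d)$ by $\Lambda_y^*$ in Lemma 1, sum over $d$, and average over $a$ with weights $\pi_a$. This gives $\mathbb E[\Lambda_y^*\theta_y]\le\epsilon_y$. Since $\Lambda_y^*\le\theta_y$, we obtain $\mathbb E\Lambda_y^*\le\sqrt{\epsilon_y}$. The decisions $f^*(Y(a))$ satisfy PCF and have loss

$$\sum_y\mathbb E\Lambda_y^*\le\sum_y\sqrt{\epsilon_y}\le\sqrt{m\epsilon}.$$

This also proves the second bound when $\epsilon=0$.

For $\epsilon>0$, use the model of Section 4.1. Its loss, averaged over $a$, splits into four cases.

1. *$Y(a)\notin\mathcal Y_0$.* The contribution is at most $\sum_{y\notin\mathcal Y_0}\mu_y\le K\sum_{y\notin\mathcal Y_0}\epsilon_y$.

2. *$Y(a)\in\mathcal Y_0$ is not costly, and $G$ has a pair with this outcome.* By the independence of $G$, the contribution is at most $\sum_{y\in\mathcal Y_0}\mu_y\cdot K\epsilon_y/\mu_y$. Cases 1 and 2 therefore total at most $K\epsilon$.

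3. *$Y(a)\in\mathcal Y_0$ is not costly, and $G$ has no such pair.* The decision is $f^*(Y(a))$. The contribution is at most $\sum_y\mathbb E[\Lambda_y^*\,\mathbb I(\Lambda_y^*\le\delta\mu_y)]\le\delta$.

4. *$B_a$ occurs.* The loss is at most $\ell(a,Z_a)+\mathbb I(Z_a\notin G)$. Let $\beta_a=\mathbb P(B_a)$. The first term contributes at most $\epsilon$, because $\beta_a\nu_a\le p_a$. For the second, a costly $y$ has $\Lambda_y(d)>\delta\mu_y$ for all $d$. Lemma 1 therefore gives, for $y\in\mathcal Y_0$,
$$\beta_a\nu_a(d,y)\le\frac{q(d,y)}{\delta\mu_y}=\frac{r(d,y)}{K\delta}.$$
By Lemma 2, $\beta_a\,\mathbb P(Z_a\notin G)\le1/(eK\delta)$.

The total is at most $\epsilon+K\epsilon+\delta+1/(eK\delta)$. Choose $\delta=(\epsilon/e)^{1/3}$ and $K=\delta/\epsilon$, so that each of the last three terms equals $\delta$. $\square$

**Proof of Theorem 3.** Post-processors can be composed, so we may assume that $(p_a)$ passes the PCEO test. Apply Lemma 2 with $r(d,y)=\bar p(d,y)/\mu_y$. Then $G$ is the graph of a rule $f$.

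For each $a$, generate $Z_a=(\tilde D(a),Y'(a))\sim p_a$ from this common $G$, and put $D'(a)=f(Y'(a))$. The model $(D'(a),Y'(a))_a$ satisfies PCF. By Lemma 2 and Theorem 1,

$$\sum_a\pi_a\,\mathbb P(D'(a)\ne\tilde D(a))\le\frac1e\sum_y\mu_y\sum_d\frac{\sum_a\pi_ap_a(d,y)^2}{\bar p(d,y)}\le\frac1e.$$

The conditional distribution of $D'(a)$ given $Z_a$ is the required post-processor. $\square$

## B PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 4.** Let $[n]=\{1,\dots,n\}$. Take $A$ uniform on $[n]\times\{0,1\}$ and $\mathcal D=[n]^2\sqcup\{0,1\}$. Group $(j,s)$ has loss $0$ in two situations: $y=1$ and $d=s$, or $y=0$ and $d=(j_0,j_1)$ with $j_s\ne j$. Otherwise its loss is $1$.

The model has $n^2+1$ equally likely types of individual.

- For type $(j_0,j_1)$, each of the two groups $(j_s,s)$ has outcome $1$ and decision $s$. All other groups have outcome $0$ and decision $(j_0,j_1)$.
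- For the last type, every group $(j,s)$ has outcome $1$ and decision $1-s$.

Two groups can share an outcome and differ in decision only if they are $(j,0)$ and $(j',1)$, and the outcome is $1$. This happens for exactly two types, with decisions $(0,1)$ and $(1,0)$. Hence PCEO holds. Only the last type incurs loss, so $L_{\rm EO}\le1/(n^2+1)$.

Given any rule $f$, choose $s\ne f(1)$. Some group $(j,s)$ has loss $1$ at $(f(0),0)$, and it also has loss $1$ at $(f(1),1)$. By (1), $L_{\rm PCF}\ge1/(2n)$. $\square$

For Theorem 5 we use a standard result on proofs of proximity (Ben-Sasson et al., 2006; Dinur and Reingold, 2006), in the form given by O'Donnell (2014, Theorem 7.19).

**Lemma 3.** *There is an absolute constant $c_1\in(0,1]$ with the following property. For every finite set $O$ and nonempty $W\subsetneq\{0,1\}^O$, there are finitely many auxiliary Boolean variables and constraints of total weight $1$, each on at most three variables, such that:*

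*(a) every $w\in W$ extends to an assignment satisfying all constraints;*

*(b) an assignment whose restriction to $O$ has relative Hamming distance $\eta$ from $W$ violates constraints of weight at least $c_1\eta$.*

We need constraints of a special form. A *signed clause* $(S,s)$ requires that some variable in the nonempty set $S$ has value $s$.

Write each constraint of Lemma 3 as a conjunction of at most eight ordinary clauses. Split each clause into its positive and negative literals, $C^+\vee C^-$, and replace it by $C^+\vee\zeta$ and $C^-\vee\neg\zeta$ with a fresh variable $\zeta$. These two signed clauses can both be satisfied by a choice of $\zeta$ exactly when the original clause is satisfied. Give each one sixteenth of its constraint's weight, and then scale the total weight up to $1$. Properties (a) and (b) now hold for signed clauses, with $c_0=c_1/16$ in place of $c_1$.

**Proof of Theorem 5.** Each group $a$ will have a sign $h(a)\in\{0,1\}$ and a set $S_a$ containing its possible outcomes. A rule $f$ *serves* $a$ if $f(y)=h(a)$ for some $y\in S_a$.

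**Step 1. Main groups.** Let $J=J_0\sqcup J_1$ with $|J_0|=|J_1|=M^2$, and let $V=\mathbb Z_M^J$. A *line* in direction $i$ consists of the $M$ points that share given values outside coordinate $i$. There are two kinds of main group.

- Each line is a group $a$. Its sign is $s$ if its direction lies in $J_s$, and $V_a$ is its set of points.
- For each point $v$ and each sign $s$, there are $M$ *point groups* with sign $s$ and $V_a=\{v\}$.

Each kind has $2M|V|$ members. Give each main group a further outcome $o_a$ of its own, and put $S_a=V_a\cup\{o_a\}$. Let $O$ be the set of these $4M|V|$ further outcomes.

**Step 2. Active groups.** A *seed* is a triple $u=(z,I_0,I_1)$ with $z\in V$, $I_s\subseteq J_s$ and $|I_s|=M$. Put

$$n_s(v)=|\{i\in I_s:v_i=z_i\}|.$$

Call $v$ a *conflict point* if $n_0(v)=n_1(v)=1$. Call it *pinned to $s$* if $n_s(v)=1$ and $n_{1-s}(v)=0$. The fraction of conflict points is

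$$\kappa=(1-1/M)^{2M-2}\ge e^{-2}.$$

A point group is *active* if its point is pinned to its sign. A line of sign $s$ is *active* if it passes through a conflict point $v$ in the unique direction $i\in I_s$ with $v_i=z_i$. Three facts follow from the definitions.

- Each conflict point lies on exactly two active lines, one of each sign.
- An active line of sign $s$ has one conflict point, and its other points are pinned to $1-s$.
- A point pinned to $1-s$ lies on at most $M$ active lines, since their directions belong to $I_s$.

We claim that, for every seed and every $f:V\to\{0,1\}$,

$$\big|\{a\text{ active}:f(v)\ne h(a)\text{ for all }v\in V_a\}\big|\ge\kappa|V|.\tag{2}$$

Suppose a point $v$ pinned to $s$ has $f(v)\ne s$. Resetting $f(v)$ to $s$ removes $M$ point groups from the set in (2) and adds at most $M$ lines. We may therefore assume that every pinned point has its pinned value. An active line can then find its sign only at its conflict point. So one of the two active lines at each conflict point belongs to the set. Distinct conflict points give distinct lines, which proves (2).

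**Step 3. Checking groups.** For each seed, define $w^u\in\{0,1\}^O$ by $w^u(o_a)=h(a)$ if $a$ is inactive, and $w^u(o_a)=1-h(a)$ if $a$ is active. The set $W$ of these strings is a proper subset of $\{0,1\}^O$, because every seed has active groups.

Apply the signed version of Lemma 3 to $W$, and fix a satisfying extension $\bar w^u$ of each $w^u$. Let $\mathcal Y$ be the disjoint union of $V$, $O$ and the auxiliary variables. Each signed clause $(S,s)$ becomes a *checking group* $a$ with $S_a=S$ and $h(a)=s$. Its probability $\pi_a$ is half the clause's weight. The main groups share the other half equally.

**Step 4. A PCEO model.** Let $\gamma\in(0,1)$ solve

$$\gamma/M=(1-\gamma)\,\kappa/M^4,\tag{3}$$

so that $\gamma\le M^{-3}$. The model has two branches.

With probability $1-\gamma$, draw a uniform seed $u$ and set $D(a)=h(a)$ for every group. Assign outcomes as follows.

- An active line takes its conflict point, and an active point group takes its point.
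- An inactive main group takes $o_a$.
- A checking group takes some $y\in S_a$ with $\bar w^u(y)=h(a)$.

Every group at an outcome $y\notin V$ has decision $\bar w^u(y)$. Every group at a point pinned to $s$ has decision $s$.

With probability $\gamma$, draw $\sigma\in\mathbb Z_M$ uniformly. Each line takes its unique point with coordinate sum $\sigma$, and receives decision $1-h(a)$. Every other group takes a fixed outcome in $S_a\setminus V$ and receives decision $0$.

In either branch, two groups can share an outcome and differ in decision only if they are lines of opposite signs. Fix such lines through a point $v$, with directions $i_0\in J_0$ and $i_1\in J_1$.

In the first branch, both lines take $v$ exactly when, for each $s$, the index $i_s$ lies in $I_s$ and is the only index there at which $v$ and $z$ agree. Given this branch, that has probability

$$\Big(\frac M{M^2}\cdot\frac1M\cdot\Big(1-\frac1M\Big)^{M-1}\Big)^2=\frac{\kappa}{M^4},$$

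and their decisions are $(0,1)$. Given the second branch, both take $v$ with probability $1/M$, and their decisions are $(1,0)$. By (3) the two events have equal probability, so PCEO holds.

Let $(A,Y)$ have the distribution given by this model, and let the original algorithm be $h(A)$. The model departs from $h$ only in the second branch. Hence $\Delta_{\rm EO}\le\gamma\le M^{-3}$.

**Step 5. The cost of PCF.** Let $f:\mathcal Y\to\{0,1\}$ be any rule. Choose $w^u$ nearest to its restriction to $O$, at relative distance $\eta$. By Lemma 3, the unserved checking groups have probability at least $c_0\eta/2$.

A group counted in (2) is unserved unless $f(o_a)\ne w^u(o_a)$, and there are at most $4M|V|\eta$ such exceptions. Since $c_0\le1$, the total probability of unserved groups is at least

$$\frac12\max\Big\{\frac{\kappa}{4M}-\eta,\;0\Big\}+\frac{c_0\eta}2\;\ge\;\frac{c_0\kappa}{8M}.$$

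Now consider any PCF model with the given outcome distributions. Almost surely $Y'(a)\in S_a$ and $D'(a)=f(Y'(a))$ for a random rule $f$. Every unserved group therefore has $D'(a)\ne h(a)$. Averaging over $f$ gives $\Delta_{\rm PCF}\ge c/M$ with $c=c_0/(8e^2)$. $\square$

**Proof of Corollary 1.** Theorem 2 gives the upper bound. For the lower bound, apply Theorem 5 with $M=\max\{2,\lceil\epsilon^{-1/3}\rceil\}\le2\epsilon^{-1/3}$. $\square$

**Proof of Theorem 6.** Let $\mathcal D=\mathcal A$. Partition the groups uniformly at random into $m-1$ ordinary blocks of size $t$ and one special block of size $g=(m-1)t(t-1)\ge2$. Assign the $m$ outcomes to the blocks by an independent uniform bijection. In an ordinary block, set $D(a)=a$. In the special block, let $D(a)$ be a uniformly chosen other member of that block.

Fix $a\ne b$ and $y$. Then

$$\mathbb P(D(a)=a,\;Y(a)=Y(b)=y)=\frac1m\cdot\frac{(m-1)t(t-1)}{k(k-1)},$$

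$$\mathbb P(D(b)=a,\;Y(a)=Y(b)=y)=\frac1m\cdot\frac{g(g-1)}{k(k-1)}\cdot\frac1{g-1}.$$

These are equal, so Definition 1 holds for $d=a$, and likewise for $d=b$. For any other $d$, it holds because the model is invariant under exchanging $a$ and $b$.

In this model, $\mathbb P(D=A)=(m-1)t/k=1/t$. In a PCF model the rule takes at most $m$ values, so at most $m$ groups have $D'(a)=a$. Any post-processor that passes the PCF test therefore has $\mathbb P(D'=A)\le m/k$, and so $\mathbb P(D'\ne D)\ge1/t-m/k$. $\square$
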